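\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{url}

\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bS}{\mathbf{S}}

\begin{document}

\title{Local Minima of One-hidden-layer ReLU Networks\\ Are Global inside Cells: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Liu proved that for one-hidden-layer ReLU networks with convex loss, each differentiable local minimum is global in its activation region, and that differentiable local maxima do not occur (plateaus aside). We derive both statements from one algebraic identity, which merges a small extra neuron into each existing neuron. The proof handles zero and nonzero output weights together, handles minima and maxima together, and uses a first derivative at a single point.
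\end{abstract}

\section{Introduction}\label{sec:intro}

\IEEEPARstart{T}{he} training loss of a neural network is not convex, so it is natural to ask how good its local minima are. For sufficiently wide deep linear networks with differentiable convex loss they are all global \cite{LvB}. With ReLU activations this fails already for one hidden layer \cite{SS}.

Part of the linear picture survives. The samples cut the weight space into regions on which the activation pattern is constant. The main theorem of Liu \cite[Theorem 1]{Liu} says that, for any width, any data and any convex loss, a differentiable local minimum is global in its region, and that there are no differentiable local maxima. He, Wang and Tao \cite[Theorem 2]{HWT} also prove the statement on minima.

On one region the loss is a convex function of the products $z_j\bw_j$ of output weights and hidden weights. The difficulty comes from neurons with $z_j=0$. Near such a neuron the products fill only a thin double cone, so local minimality in the weights does not pass directly to the products. The proofs in \cite{Liu,HWT} therefore treat these neurons separately. Following \cite{LvB}, Liu moves $\bw_j$ along a flat direction, proves that the new point is again a local minimum, and compares the first-order conditions at the two points.

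In this work we replace that argument by the identity
\begin{equation}\label{eq:id}
(z_j+t)\Big(\bw_j+\frac{t}{z_j+t}(\bv_j-\bw_j)\Big)=z_j\bw_j+t\,\bv_j ,
\end{equation}
in which the fraction has absolute value at most $1$ for small $t\neq0$, whatever $z_j$ is. Our contributions are the following.
\begin{itemize}
\item We prove both halves of Liu's theorem by one argument of a few lines, with no auxiliary local minima and no second derivatives.
\item We show that the loss needs to be differentiable only at the point under study, and that this requirement cannot be dropped.
\item We show that the same argument applies to local minima on the boundaries between regions.
\end{itemize}

Section \ref{sec:model} fixes the notation. Section \ref{sec:main} contains the complete proof in the setting of \cite{Liu}. Sections \ref{sec:kinks} and \ref{sec:boundary} go beyond that theorem, to losses with kinks and to boundary points. Section \ref{sec:related} discusses earlier work.

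\section{Network Model and Preliminaries}\label{sec:model}

\subsection{The Network and Its Cells}
We use the model of \cite{Liu}. Write $[N]=\{1,\dots,N\}$. The samples are $(\bx_i,y_i)$, $i\in[N]$, where $\bx_i\in\mathbb{R}^d$ has last coordinate $1$ to account for biases. A network with output weights $z\in\mathbb{R}^K$ and hidden weights $\bw=(\bw_1,\dots,\bw_K)\in\mathbb{R}^{Kd}$ has loss
\begin{equation}\label{eq:L}
L(z,\bw)=\frac1N\sum_{i=1}^N l\Big(\sum_{j=1}^K z_j[\bw_j\cdot\bx_i]_+,\;y_i\Big),
\end{equation}
where $[a]_+=\max(a,0)$ and each $l(\cdot,y_i):\mathbb{R}\to\mathbb{R}$ is convex. Nothing else is assumed about $N$, $K$, $d$ or the data.

The hyperplanes orthogonal to the samples cut $\mathbb{R}^d$ into open cells. Fix a cell for each neuron, that is, a feasible pattern $I_{ij}\in\{0,1\}$. Its \textbf{region} is the open set $\Omega$ of all $(z,\bw)$ with $\bw_j\cdot\bx_i>0$ when $I_{ij}=1$ and $\bw_j\cdot\bx_i<0$ when $I_{ij}=0$.

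Local minima and maxima need not be strict. We call one \textbf{differentiable} if it lies in a region and $L$ is differentiable there. In \cite{Liu} the function $l$ is taken to be differentiable (the proof there uses both $l'$ and $l''$), so the second condition is automatic.

\subsection{The Loss as a Function of Products}
As in \cite{SC,Liu}, put $z\circ\bw=(z_1\bw_1,\dots,z_K\bw_K)$ and, for $\bR\in\mathbb{R}^{Kd}$,
\begin{equation}\label{eq:F}
F(\bR)=\frac1N\sum_{i=1}^N l\Big(\sum_{j=1}^K I_{ij}\,\bR_j\cdot\bx_i,\;y_i\Big).
\end{equation}
Each term is a convex function of a linear form, so $F$ is convex. On $\Omega$ we have $[\bw_j\cdot\bx_i]_+=I_{ij}\,\bw_j\cdot\bx_i$, and hence
\begin{equation}\label{eq:LF}
L(z,\bw)=F(z\circ\bw).
\end{equation}

\section{All Differentiable Local Extrema Are Global Minima inside Cells}\label{sec:main}

The idea is to add to neuron $j$ a second neuron with a tiny output weight $t$ and a nearby hidden weight $\bv_j$. By \eqref{eq:id}, the pair acts as a single neuron close to the original one. So a local extremum of $L$ is a local extremum of $F$ along an open set of directions.

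\begin{lemma}\label{lem:lines}
Let $(z,\bw)\in\Omega$ be a local minimum (maximum) of $L$, and let $\bR=z\circ\bw$. For every $\bv$ close enough to $\bw$, the function $t\mapsto F(\bR+t\bv)$ has a local minimum (maximum) at $t=0$.
\end{lemma}

Liu's theorem follows at once.

\begin{thm}\label{thm:main}
Let $l$ be convex, and let $(z,\bw)\in\Omega$ be a differentiable local minimum or local maximum of $L$. Then $\bR=z\circ\bw$ minimizes $F$ on $\mathbb{R}^{Kd}$. In particular:
\begin{itemize}
\item[(a)] every differentiable local minimum in $\Omega$ is a global minimum of $L$ on $\Omega$;
\item[(b)] $L$ has no differentiable local maxima except on plateaus, that is, at points near which $L$ is constant.
\end{itemize}
\end{thm}

The statement in \cite{Liu} leaves the exception in (b) implicit. It is necessary, because $L$ is constant on $\Omega$ when all $I_{ij}$ vanish, as noted in \cite[Section IV]{Liu}. For strictly convex $l$ there is no other plateau, since $I_{ij}=1$ makes $L$ strictly convex in $z_j$.

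\subsection{Proofs of the Lemma and the Theorem}

\begin{proof}[\indent\bfseries Proof of Lemma \ref{lem:lines}]
Choose $r>0$ so that the box
\[
U=\{(z',\bw'):\ |z_j'-z_j|<r,\ \|\bw_j'-\bw_j\|<r\ \ \forall j\}
\]
lies in $\Omega$ and $(z,\bw)$ minimizes (maximizes) $L$ on $U$. Let $\|\bv_j-\bw_j\|<r$ for all $j$. For small $t\ne0$ we have $|z_j+t|\ge|t|$ for all $j$; it suffices that $2|t|$ be at most every nonzero $|z_j|$. So for small $t\neq0$ the point
\begin{equation}\label{eq:point}
z_j'=z_j+t,\qquad \bw_j'=\bw_j+\frac{t}{z_j+t}(\bv_j-\bw_j)
\end{equation}
lies in $U$. By \eqref{eq:id} and \eqref{eq:LF} its loss is $F(\bR+t\bv)$, which is therefore at least (at most) $L(z,\bw)=F(\bR)$.
\end{proof}

\begin{proof}[\indent\bfseries Proof of Theorem \ref{thm:main} for differentiable $l$]
By Lemma \ref{lem:lines}, $\nabla F(\bR)\cdot\bv=0$ for all $\bv$ in an open set. Hence $\nabla F(\bR)=0$, and $\bR$ minimizes the convex function $F$.

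By \eqref{eq:LF}, $L\ge L(z,\bw)$ on $\Omega$, which gives (a). At a local maximum the reverse inequality also holds nearby, which gives (b).
\end{proof}

This completes the proof of \cite[Theorem 1]{Liu}.

\subsection{Locations of Local Minima and Saddle Points}
The equation $\nabla F(\bR)=0$ just obtained is Lemma 1 of \cite{Liu}, so the least-squares description of the local minima in \cite[Section IV]{Liu} can be based on the present proof. Theorem \ref{thm:main} also sorts the stationary points of $L$ in $\Omega$, for any differentiable convex $l$. Those with $\nabla F(z\circ\bw)=0$ minimize $L$ on $\Omega$. The others are neither local minima nor local maxima, so they are saddle points.

\section{Convex Losses with Kinks}\label{sec:kinks}

\subsection{The Theorem for General Convex Losses}
Lemma \ref{lem:lines} uses no derivatives, so it also holds for losses such as the hinge loss. For these we replace the gradient of $F$ by the definition of convexity.

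\begin{proof}[\indent\bfseries Proof of Theorem \ref{thm:main} for any convex $l$]
Given $\bS\in\mathbb{R}^{Kd}$, take $\varepsilon>0$ so small that Lemma \ref{lem:lines} applies to $\bv=\bw+\varepsilon(\bS-\bR)$. A convex function of $t$ is constant near a local maximum, so for either kind of extremum $F(\bR)\le F(\bR+t\bv)$ for small $t>0$. With $\tau=t/(1-\varepsilon t)$,
\[
\bR+t\bv=(1-\varepsilon t)(\bR+\tau\bw)+\varepsilon t\,\bS .
\]
Let $\mathbf{1}=(1,\dots,1)$. Since $L$ is differentiable and stationary at $(z,\bw)$, we have $F(\bR+\tau\bw)=L(z+\tau\mathbf{1},\bw)=F(\bR)+o(t)$. Convexity gives
\[
F(\bR)\le(1-\varepsilon t)F(\bR)+\varepsilon t\,F(\bS)+o(t).
\]
Subtracting $F(\bR)$, dividing by $\varepsilon t$ and letting $t\downarrow0$ yields $F(\bR)\le F(\bS)$. Parts (a) and (b) follow as before.
\end{proof}

\subsection{An Example Showing That Differentiability Is Needed}
We adapt an example of \cite{LvB}. Take $K=1$, the samples $\bx_1=(0,1)$, $y_1=-1$ and $\bx_2=(1,1)$, $y_2=1$, and the convex loss $l(p,y)=|p-(1+y)/2|$. In the region where $a=\bw\cdot\bx_1$ and $b=\bw\cdot\bx_2$ are positive,
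\[
L=\tfrac12\big(|z|a+|1-zb|\big)\ge\tfrac12+\tfrac12|z|(a-b).
\]
At $z=0$, $\bw=(-1,2)$ we have $a=2>b=1$, so this point is a local minimum with loss $\frac12$. The point $z=1$, $\bw=(\frac12,\frac12)$ lies in the same region and has loss $\frac14$. Thus convexity and \eqref{eq:LF} alone do not imply (a).

\section{Local Minima on Cell Boundaries}\label{sec:boundary}

If $\bw_j$ and $\bv_j$ lie on the hyperplane of a sample, then so does the weight $\bw_j'$ in \eqref{eq:point}. The argument therefore extends to boundaries. Below, signs take values in $\{-1,0,1\}$.

\begin{thm}\label{thm:boundary}
Let $l$ be convex and differentiable, and let $(z,\bw)$ be any local minimum of $L$. Then $L(z,\bw)\le L(\tilde z,\tilde\bw)$ whenever $\tilde\bw_j\cdot\bx_i$ and $\bw_j\cdot\bx_i$ have the same sign for all $i,j$.
\end{thm}

\begin{proof}[\indent\bfseries Proof]
Define $F$ by \eqref{eq:F}, with $I_{ij}=1$ exactly when $\bw_j\cdot\bx_i>0$. Let $V$ be the linear space of all $\bv$ such that $\bv_j\cdot\bx_i=0$ whenever $\bw_j\cdot\bx_i=0$. It contains $\bw$, $\bR=z\circ\bw$ and $\tilde\bR=\tilde z\circ\tilde\bw$. Equation \eqref{eq:LF} holds for all hidden weights with the same signs as $\bw$, in particular for those in $V$ near $\bw$.

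For $\bv\in V$ the point \eqref{eq:point} has $\bw'\in V$, so the proof of Lemma \ref{lem:lines} applies to all $\bv\in V$ near $\bw$. Hence $\nabla F(\bR)$ is orthogonal to $V$, and
\[
L(\tilde z,\tilde\bw)=F(\tilde\bR)\ge F(\bR)+\nabla F(\bR)\cdot(\tilde\bR-\bR)=L(z,\bw).\qedhere
\]
\end{proof}

We do not revisit the explicit existence criteria for the squared loss in \cite[Theorems 2 and 3]{Liu}.

\section{Related Work}\label{sec:related}

\textbf{Landscape inside cells} Theorem \ref{thm:main}, for smooth losses, is due to Liu \cite{Liu}. He, Wang and Tao \cite{HWT} prove part (a) for two-piece linear activations, also distinguishing zero from nonzero output weights. The passage to the products $z_j\bw_j$ appears earlier in Soudry and Carmon \cite{SC}, for the squared loss. They state that local minimality carries over to the products, without discussing zero output weights at that step. The example in Section \ref{sec:kinks} shows why this case needs an argument.

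\textbf{Degenerate factors} Laurent and von Brecht \cite{LvB} deal with rank-deficient layers of linear networks by perturbing a local minimum without changing its output, and collecting the first-order conditions at the resulting local minima. Kawaguchi, Huang and Kaelbling \cite[Theorem 2]{KHK} use such perturbations to prove a general result for differentiable convex losses, from which (a) can also be deduced. For twice differentiable losses another route is through second-order optimality conditions for matrix factorizations; see \cite{HLB} and \cite[Proposition 2.8]{LKB}.

\textbf{Adding and merging neurons} The ingredients of \eqref{eq:id} have precedents. Haeffele and Vidal \cite{HV} test global optimality by switching on an unused neuron. Wang, Lacotte and Pilanci \cite{WLP} merge neurons that share an activation pattern. In the study of saddle points, Liu \cite[Section V]{Liu} perturbs a zero output weight much less than the corresponding hidden weight, as \eqref{eq:point} does when $z_j=0$.

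\textbf{Comparison with the present proof} We keep the function $F$ and the final appeal to convexity from these works. Dropping the Hessian computation by which \cite{Liu} proves $F$ convex is routine. The real saving is in the one nontrivial step, $\nabla F(\bR)=0$. In \cite{Liu} it takes the stationarity equations of both layers, a branch on $z_j$, the construction of a family of further local minima, and a second round of stationarity equations at those points. Maxima are then left to an analogous argument. Here the single substitution \eqref{eq:point} replaces all of this, for all neurons and both kinds of extremum at once. The only trace of the branch is the inequality $|z_j+t|\ge|t|$. We are not aware of an earlier proof by this substitution.

\section{Conclusions}
Each hidden neuron can absorb a nearby neuron of small output weight while moving only slightly, even if its own output weight is zero. Together with convexity, this shows that differentiable local minima of one-hidden-layer ReLU networks are global inside their cells, and that differentiable local maxima occur only on plateaus. For differentiable convex losses it also shows that every local minimum is optimal among the weights with its sign pattern.

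\begin{thebibliography}{10}

\bibitem{HLB}
W.~Ha, H.~Liu, and R.~F. Barber.
An equivalence between critical points for rank constraints versus low-rank factorizations.
\emph{SIAM Journal on Optimization}, 30(4), 2020.

\bibitem{HV}
B.~D. Haeffele and R.~Vidal.
Global optimality in tensor factorization, deep learning, and beyond.
arXiv:1506.07540, 2015.

\bibitem{HWT}
F.~He, B.~Wang, and D.~Tao.
Piecewise linear activations substantially shape the loss surfaces of neural networks.
In \emph{ICLR}, 2020. arXiv:2003.12236.

\bibitem{KHK}
K.~Kawaguchi, J.~Huang, and L.~P. Kaelbling.
Every local minimum value is the global minimum value of induced model in nonconvex machine learning.
\emph{Neural Computation}, 31(12), 2019. arXiv:1904.03673.

\bibitem{LvB}
T.~Laurent and J.~H. von Brecht.
Deep linear networks with arbitrary loss: All local minima are global.
In \emph{ICML}, 2018. arXiv:1712.01473.

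\bibitem{LKB}
E.~Levin, J.~Kileel, and N.~Boumal.
The effect of smooth parametrizations on nonconvex optimization landscapes.
arXiv:2207.03512, version of March 2024.

\bibitem{Liu}
B.~Liu.
Understanding global loss landscape of one-hidden-layer ReLU networks, Part 1: Theory.
arXiv:2002.04763, 2020.

\bibitem{SS}
I.~Safran and O.~Shamir.
Spurious local minima are common in two-layer ReLU neural networks.
In \emph{ICML}, 2018.

\bibitem{SC}
D.~Soudry and Y.~Carmon.
No bad local minima: Data independent training error guarantees for multilayer neural networks.
arXiv:1605.08361, 2016.

\bibitem{WLP}
Y.~Wang, J.~Lacotte, and M.~Pilanci.
The hidden convex optimization landscape of two-layer ReLU neural networks: An exact characterization of the optimal solutions.
arXiv:2006.05900, 2020.

\end{thebibliography}

\end{document}
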